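# Anytime Lower Bounds on Influence and the Sharpness of Path Counting in Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral bounds on information cascades limit influence from above by counting the routes that an infection could take. We prove a converse for every directed network with independent transmission delays. Suppose that no node infects another given node by time $T$ with probability above $\epsilon$. Then every infection probability up to time $T$, however small, is at least the expected number of transmission paths computed with hazards reduced by a factor $1-O(\sqrt\epsilon)$. This factor does not depend on the size, the degrees or the delay laws of the network, and the order $\sqrt\epsilon$ is optimal. Without any smallness assumption, a saturated path count determines all infection probabilities at all times, up to a factor $O(\ln n)$ in the hazards. As applications, we obtain lower bounds in terms of the Laplace Hazard matrix, and the asymptotic critical time of SI epidemics on rapidly mixing networks.

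## 1 Introduction

Forecasts of an epidemic or a viral campaign usually start from a linear model, in which the routes leading to a node contribute separately. Routes overlap, so this model overestimates the spread. A decision maker who sees it predict an outbreak needs to know whether the outbreak will happen, and by how much the predicted date may be wrong.

On general networks, the theory mostly provides upper bounds. Long-term influence is controlled by the spectrum of the adjacency or Hazard matrix [2, 3], and by message passing [4, 5]. Scaman, Lemonnier and Vayatis [1] introduced the Laplace Hazard matrix to bound influence at every time, and deduced a period during which a cascade cannot explode. They examined tightness by simulation. The general lower bounds of [5, 6] retain a best path or an acyclic subnetwork, and need not be close to the upper bounds.

Sharp results are known when the network has structure. They cover complete graphs [7], long-range tori [8], and high-dimensional percolation [9]. Martinsson [10] determined when walk counting gives the passage time in Cartesian power graphs. Dey and Kim [11] obtained limit laws for symmetric kernels that have a spectral gap and satisfy a return bound forcing polynomially large degrees. Hartarsky, Severo and Teixeira [12] bounded long-term connection probabilities from below under an isoperimetric condition.

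This paper gives lower bounds that require no structure. We call *first outbreak* the first time at which some node infects some other given node with probability above a small level $\epsilon$. Our main result is that, until then, counting self-avoiding paths gives every infection probability up to a factor $1+O(\sqrt\epsilon)$ in the hazards. The count therefore also locates the first outbreak. Hubs, short cycles, directed edges and non-exponential delays are allowed. A second result treats all later times, with a logarithmic loss. To our knowledge, neither comparison was known for general networks.

The proofs use second moments over paths, a classical method [13, 14]. The role of sub-paths is closest in spirit to [10], and we borrow the continuity argument familiar from the lace expansion [9]. There are two new ingredients. A family of martingales charges two paths only for edges that they share *in the same order*. A suitable weight on path lengths then makes the sum over overlaps converge uniformly in the network.

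Section 2 sets up the model, Section 3 states the general bounds, and Section 4 specializes them. Section 5 gives examples showing tightness. The proofs follow the references.

## 2 Continuous-Time Information Cascades and Path Sums

### 2.1 Propagation model and influence

We use the model of [15] on a directed network with $n\ge2$ nodes and no self-loops. Edges carry independent delays $\tau_{ij}\in[0,\infty]$, with $\mathbb P(\tau_{ij}>t)>0$ for all finite $t$. For $x\neq y$, let $F_{xy}(t)$ be the probability that some path from $x$ to $y$ has total delay at most $t$. The *influence* of $x$ is
$$\sigma_x(t)=1+\sum_{y\ne x}F_{xy}(t).$$
Values at $t=\infty$ are limits. A set of influencers can be treated by merging it into one node, and undirected networks correspond to symmetric delay laws.

The *hazard measure* of an edge is defined by
$$H_{ij}([0,t])=-\ln\mathbb P(\tau_{ij}>t).$$
Thus $\tau_{ij}$ is the first point of a Poisson process of intensity $H_{ij}$. A superscript $\lambda$, as in $F^\lambda$, means that all hazards are multiplied by $\lambda$. Infection probabilities increase with the hazards.

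### 2.2 Path sums and the Laplace Hazard matrix

A *walk* is a sequence of consecutive edges $e_1,\dots,e_L$, with a delay attached to each step. Its *length* is $L$ and its *duration* is the sum of the delays. It is a *path* if it repeats no node. The *mass* of a measurable set of walks is its measure under $H_{e_1}\otimes\dots\otimes H_{e_L}$, summed over edge sequences.

**Definition 1.** *The* path sum *$Z_{xy}(t)$ is the mass of the paths from $x$ to $y$ of duration at most $t$. The* walk sum *$U_{xy}(t)$ is defined likewise with all walks, the empty walk having mass one.*

The path sum is the expected number of such paths formed by the Poisson points. Hence, for $x\neq y$,
$$F_{xy}(t)\le Z_{xy}(t)\le U_{xy}(t).\tag{1}$$

Put $\mathcal L_{ij}(s)=\int e^{-st}H_{ij}(dt)$. When $\mathcal L(s)$ has spectral radius below one,
$$\int e^{-st}U(dt)=(I-\mathcal L(s))^{-1}.$$
The matrix $\mathcal L$ is a variant of the Laplace Hazard matrix of [1]. The two agree at $s=0$, and their $(i,j)$ entries differ by a factor of at most $1/\mathbb P(\tau_{ij}=\infty)$.

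### 2.3 Outbreak time and critical time

**Definition 2.** *The* outbreak time *at level $\epsilon$, and its prediction by path counting, are*
$$T_\epsilon=\inf\{t:\max_{u\ne v}F_{uv}(t)>\epsilon\},\qquad \Theta_\epsilon(\lambda)=\inf\{t:\max_{u\ne v}Z^\lambda_{uv}(t)>\epsilon\}.$$

As in [1], a sequence of cascades is *sub-critical* if its influence is $o(n)$, and *super-critical* if it is of order $n$. The *critical time* separates these regimes. Before $T_\epsilon$, every influence is at most $1+\epsilon n$. The first outbreak may be local, so it can occur well before the critical time.

## 3 Two-sided bounds for the influence

### 3.1 Sharp bounds before the first outbreak

Our main result reverses the first inequality in (1).

**Theorem 1.** *Let $0<\epsilon\le1/100$, $\lambda=e^{-30\sqrt\epsilon}$ and $T\in[0,\infty]$. If $F_{uv}(T)\le\epsilon$ for all $u\ne v$, then for all $x\ne y$ and $t\le T$,*
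$$Z^\lambda_{xy}(t)\le F_{xy}(t)\le Z_{xy}(t).\tag{2}$$

There is no additive error and no prefactor. The assumption concerns the true probabilities, so a large path sum certifies that an outbreak has occurred somewhere.

**Corollary 1.** *On every network, with $\epsilon$ and $\lambda$ as above,*
$$\Theta_\epsilon(1)\le T_\epsilon\le\Theta_\epsilon(\lambda),$$
*and for all $x$ and $t<T_\epsilon$,*
$$1+\sum_{y\neq x}Z^\lambda_{xy}(t)\le\sigma_x(t)\le1+\sum_{y\neq x}Z_{xy}(t).$$

**Remark.** For any $\epsilon<1$, (2) holds with some $\lambda>0$ depending only on $\epsilon$. Indeed, superposing $m$ independent copies gives $F^{1/m}_{uv}(T)\le1-(1-\epsilon)^{1/m}$, so Theorem 1 applies to the hazards $H/m$ for large $m$.

### 3.2 Bounds at all times

Once the count between two nodes reaches one, further routes between them should stop contributing. The next definition implements this rule using only the hazards. In this subsection we assume $H_{ij}(\{0\})=0$ for all edges.

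Let $d(u,v)\in(0,\infty]$ be given for $u\ne v$. A *chain* is a path whose steps are of two kinds:

- a *transmission* from $u$ to $v$, whose delay is measured by $H_{uv}$;
- a *jump* from $u$ to $v$, of duration $d(u,v)<\infty$ and mass one.

A chain from $u$ to $v$ is *fast* if its duration is less than $d(u,v)$. A chain other than a single jump is *irreducible* if each of its strict sub-chains is either a single jump or fast. Sub-chains and sub-walks always consist of one or more consecutive steps. Let $Y_{uv}(t)$ be the mass of the irreducible chains from $u$ to $v$ of duration at most $t$.

**Proposition 1.** *There is a unique $d$ such that, for all $u\ne v$,*
$$d(u,v)=\inf\{t:Y_{uv}(t)\ge1\}.\tag{3}$$
*It satisfies the triangle inequality.*

For this $d$, we call $\Phi_{xy}(t)=\min(1,Y_{xy}(t))$ the *saturated path sum*.

**Theorem 2.** *There is a universal constant $C$ such that, on every network, for all $x\ne y$ and $t\geq0$,*
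$$F_{xy}(t)\le\Phi_{xy}(t)\le2F^{C\ln n}_{xy}(t).\tag{4}$$

The logarithmic factor recalls the theorem of Park and Pham [16], which shows that every increasing event has some first-moment certificate with logarithmic loss. Here the certificate is explicit, and it also covers small probabilities.

## 4 Application to particular contagion models

### 4.1 Networks with moderate degrees

Under a degree condition on the Laplace Hazard matrix, paths can be replaced by walks. Both bounds then involve only matrix convolutions.

**Proposition 2.** *Under the assumptions of Theorem 1, let $s\ge0$ be such that every row sum of $\mathcal L(s)$ is at most $\epsilon^{-1/2}$. Put $\mu=e^{-32\sqrt\epsilon}$. Then for $x\neq y$ and finite $t\le T$,*
$$e^{-st}U^\mu_{xy}(t)\le F_{xy}(t)\le U_{xy}(t),\qquad e^{-st}U^\mu_{xx}(t)\le1+\sqrt\epsilon.$$

### 4.2 SI epidemic model

In the SI model, $H_{ij}(dt)=B_{ij}\,dt$ for a matrix of rates $B$. Scaling the hazards is then the same as scaling time, and $U(t)=e^{tB}$.

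**Corollary 2.** *Let $0<\epsilon\le1/100$, and let $\Delta$ be the largest row sum of $B$.*

1. *The outbreak time satisfies $\Theta_\epsilon(1)\le T_\epsilon\le e^{30\sqrt\epsilon}\,\Theta_\epsilon(1)$.*
2. *For $t<T_\epsilon$,*
$$0.9\,e^{-33\sqrt\epsilon\,\Delta t}\,(e^{tB}\mathbf 1)_x\le\sigma_x(t)\le(e^{tB}\mathbf 1)_x.$$
3. *For all $t$, $\ \sigma_x(t)\le1+\sum_{y\ne x}\Phi_{xy}(t)\le2\sigma_x(Ct\ln n)$.*

Let $\rho(B)$ be the spectral radius of $B$. Since $\max_x(e^{tB}\mathbf 1)_x\ge e^{\rho(B)t}$, the best influencer reaches at least $0.9\,e^{(\rho(B)-33\sqrt\epsilon\Delta)t}$ nodes in expectation until the first outbreak. The third statement locates the critical time of any SI epidemic within a factor $O(\ln n)$.

### 4.3 Critical time on rapidly mixing networks

If a random walk on the network mixes quickly, the method gives the critical time with its exact constant.

**Theorem 3.** *Consider SI epidemics whose rate matrices $B=B_n$ are symmetric, have unit row sums, and satisfy $\max_{u,v}B_{uv}\to0$. Suppose that, for some fixed $\kappa\ge1$,*
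$$\max_u\big(e^{\kappa\ln n\,(B-I)}\big)_{uu}=O(1/n).\tag{5}$$
*Then for every $\kappa'>\kappa$,*
$$\liminf_{n\to\infty}\frac1n\min_x\sigma_x(\kappa'\ln n)>0.$$

Since $\sigma_x(t)\le e^t$, the critical time is $(1+o(1))\ln n$ whenever (5) holds for all $\kappa>1$. The spectral lower bound of [1] corresponds here to $\frac12\ln n$. Comparisons with mixing times up to constant factors are known for rumor spreading [17].

Theorem 3 needs no uniform spectral gap, and degrees may diverge arbitrarily slowly. For example, take rates proportional to $|x-y|^{-\alpha}$ on a $D$-dimensional torus. The results of [8, 11] give finer information but require $\alpha<D$. Theorem 3 reaches the boundary case.

**Corollary 3.** *On $(\mathbb Z/m\mathbb Z)^D$, with $D$ fixed and $n=m^D$, let $B_{xy}$ be proportional to $|x-y|^{-D}$ for $x\neq y$, with unit row sums. For each $\eta\in(0,1)$, the epidemic is sub-critical at time $(1-\eta)\ln n$ and super-critical at time $(1+\eta)\ln n$.*

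### 4.4 Discrete-time Information Cascade

If edge $(i,j)$ transmits after one time unit with probability $p_{ij}<1$, then
$$Z_{xy}(t)=\sum_\gamma\prod_{(i,j)\in\gamma}\ln\frac1{1-p_{ij}},$$
where $\gamma$ ranges over the paths from $x$ to $y$ with at most $t$ edges. For $T=\infty$, Theorem 1 thus compares the two-point functions of bond percolation and self-avoiding walk on an arbitrary finite weighted graph.

## 5 Tightness of the bounds

**The order $\sqrt\epsilon$ in Theorem 1 is optimal.** On the complete graph, give each edge total hazard $(1+\eta)/n$, with $\eta=\sqrt\epsilon/2$. By the giant component theorem, $F_{uv}(\infty)\to\theta^2$, where $\theta>0$ solves $-\ln(1-\theta)=(1+\eta)\theta$. Since $\theta<2\eta$, the assumption of Theorem 1 holds for large $n$. Paths of length $L=\lfloor\ln^2n\rfloor$ contribute $(1-o(1))(\lambda(1+\eta))^L/n$ to $Z^\lambda_{uv}(\infty)$. So (2) fails for every fixed $\lambda>1/(1+\sqrt\epsilon/2)$.

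**The logarithm in Theorem 2 is necessary.** Take a directed line on $n$ nodes, each hazard being a unit mass at delay one. Then $d(1,n)\le n-1$, so $\Phi_{1n}(n-1)=1$. But $F^K_{1n}(n-1)=(1-e^{-K})^{n-1}$ reaches $1/2$ only if $K\ge\ln(n-1)$.

**Proposition 2 needs a degree condition.** On an undirected star with total hazard $\epsilon$ per edge, all infection probabilities are below $\epsilon$. Yet $U^\mu_{xy}(\infty)=\infty$ as soon as $\mu\epsilon\sqrt{n-1}\ge1$.

## 6 Conclusion

Until some pair of nodes is likely to be connected, overlaps between transmission paths amount to a small change in the hazards, whatever the network. Afterwards, a saturated count remains valid up to a logarithmic change. Two questions are left open. The first is whether the logarithm can be removed for the SI model. The second is whether Theorem 1 extends to correlated transmissions, such as SIR epidemics with random infectious periods.

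## Mathematical Arguments

### The second moment inequality: Lemmas 1, 2 and 3

Parallel edges are allowed in this part. Fix $\beta\in(0,1]$ and put
$$a=\frac{\beta^2}{81},\qquad b(\ell)=(1+\beta\ell)^{-2},\qquad w(\ell)=\frac{e^{-3\beta\ell}}{b(\ell)}.$$
Then
$$e^{-3\beta\ell}\le w(\ell)\le e^{-\beta\ell},\qquad w(\ell+\ell')\le w(\ell)w(\ell').\tag{6}$$
The *weight* $\|\Gamma\|$ of a set of walks is its mass when each walk $\gamma$ is multiplied by $w(|\gamma|)$, where $|\gamma|$ is its length. All our lower bounds come from the following statement.

**Lemma 1.** *Let $\Gamma$ be a set of walks from $x$ to $y\ne x$ of duration at most $t<\infty$, with finite weight $z$. For all nodes $u,v$, possibly equal, let $\mathcal A_{uv}$ be a set of nonempty walks from $u$ to $v$ with $\|\mathcal A_{uv}\|<a$. Suppose that every strict sub-walk of a member of $\Gamma$ belongs to some $\mathcal A_{uv}$. Then*
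$$F_{xy}(t)\ge\frac z{2+z}.$$
*If moreover $\Gamma$ consists of paths and $z<a$, then $F_{xy}(t)\ge z$.*

We first work in a *finite model*. Each edge $e$ has a fixed delay $\delta_e$ and is open independently with probability $p_e>0$. Only open edges transmit. The mass of an edge sequence is $p(\gamma)=\prod_ip_{e_i}$.

For a node $v$ on a walk $\gamma$ from $x$ to $y$, let $\operatorname{last}(v)$ be the index of the last visit to $v$. Let $J=(f_1,\dots,f_m)$ be a possibly empty sequence of edges, with $f_i$ going from $u_i$ to $v_i$. We call $J$ a *trace* of $\gamma$ if each $f_i$ is the step following the last visit to $u_i$, and
$$\operatorname{last}(x)\le\operatorname{last}(u_1),\qquad\operatorname{last}(v_i)\le\operatorname{last}(u_{i+1})\quad(i<m).$$
For a path, a trace is simply a subsequence of its edges.

**Lemma 2.** *In a finite model there are random variables $M^\gamma\ge0$, indexed by the walks from $x$ to $y$, such that:*

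1. *$\mathbb EM^\gamma=1$;*
2. *if $M^\gamma>0$, the infection time of $y$ is at most the duration of $\gamma$;*
3. *$\mathbb E[M^\gamma M^{\gamma'}]\le\sum_J1/p(J)$, where $J$ ranges over the common traces of $\gamma$ and $\gamma'$.*

*Proof.* We run Dijkstra's exploration, starting from $I=\{x\}$ and $t_x=0$. A *candidate* is an unexamined edge $e$ from some $u\in I$ to some $v\notin I$. At each step, examine a candidate minimizing $t_u+\delta_e$, breaking ties by a fixed rule. If it is open, add $v$ to $I$ and set $t_v=t_u+\delta_e$. Stop when $y\in I$ or no candidate remains.

Let $\gamma$ have nodes $x_0,\dots,x_L$ and edges $e_1,\dots,e_L$. Its *position* is the largest $i$ with $x_i\in I$. While $y\notin I$, its *active edge* is $e_{i+1}$. Define $M^\gamma$ as the product of $\mathbb 1\{e\text{ open}\}/p_e$ over the steps at which the examined edge $e$ is active for $\gamma$. Each factor has conditional mean one, which proves the first claim.

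For the second claim, we show that two properties hold as long as no factor has vanished:

- the position $i$ satisfies $t_{x_i}\le\delta_{e_1}+\dots+\delta_{e_i}$;
- if $y\notin I$, the active edge is unexamined, and hence is a candidate.

Both hold initially. Examining the active edge either produces a zero factor or advances the position. If the position advances from $i$ to $j$, through any edge, then $x_j$ has just joined $I$. None of its outgoing edges has been examined, and minimality gives
$$t_{x_j}\le t_{x_i}+\delta_{e_{i+1}}\le\delta_{e_1}+\dots+\delta_{e_j}.$$
So both properties persist. If $M^\gamma>0$, the exploration cannot run out of candidates, and it ends with $t_y$ at most the duration of $\gamma$.

For the third claim, let $J$ be the sequence of edges examined while active for both walks. Then $M^\gamma M^{\gamma'}p(J)$ is again a product of factors of conditional mean one, so its mean is one. When it is positive, each edge of $J$ was open and moved both positions to the last visit of its head. Thus $J$ is a common trace, and $1/p(J)$ is at most the stated sum. $\square$

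**Lemma 3.** *Divide $L\geq1$ steps into consecutive blocks of positive lengths $s_1,\dots,s_k$, labelled alternately* shared *and* free*. Let*
$$S(L)=\sum a^g\,\frac{b(s_1)\cdots b(s_k)}{b(L)},$$
*where the sum runs over all labelled divisions with $g\ge1$ free blocks. Then $2S(L)\le1-e^{-\beta L}$.*

*Proof.* If $i+j=L$, then $b(i)b(j)/b(L)\le1$, and also
$$\frac{b(i)b(j)}{b(L)}\le\Big(\frac1{1+\beta i}+\frac1{1+\beta j}\Big)^2\le2b(i)+2b(j).$$
Since $\sum_{i\ge1}b(i)\le1/\beta$, we get
$$\sum_{i=1}^{L-1}b(i)b(L-i)\le Kb(L),\qquad K=\min(L-1,4/\beta).$$
As $K$ is nondecreasing in $L$, induction gives $\sum_{s_1+\dots+s_k=L}\prod_ib(s_i)\le K^{k-1}b(L)$.

With $g$ free blocks there are four label patterns, having $2g-1$, $2g$, $2g$ and $2g+1$ blocks. Using $aK^2\le16/81$ and $\beta(1+K)\le\min(\beta L,5)$,
$$2S(L)\le\frac{2a(1+K)^2}{1-aK^2}\le\frac2{65}\min(\beta L,5)^2.$$
For $0\le r\le5$, concavity gives $1-e^{-r}\ge(1-e^{-5})r/5\ge2r^2/65$, which concludes the proof. $\square$

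*Proof of Lemma 1.* By monotone convergence, we may assume that all walks considered have bounded length and delays at most $t$.

**Finite models.** Put $M=\sum_{\gamma\in\Gamma}p(\gamma)w(|\gamma|)M^\gamma$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$F_{xy}(t)\ge\frac{z^2}{\mathbb EM^2},\qquad\mathbb EM^2\le\sum_{\gamma,\gamma',J}\frac{p(\gamma)p(\gamma')}{p(J)}\,w(|\gamma|)w(|\gamma'|).\tag{7}$$
The terms with $J$ empty sum to $z^2$.

Let $J$ be nonempty. Split it into maximal *runs*, in which each edge starts where the previous one ends. Cut both walks at their last visits to the endpoints of the runs, other than $x$ and $y$. This divides them into corresponding nonempty blocks of two alternating types.

- A *shared* block is a run with a possibly empty closed walk inserted at each of its nodes.
- A *free* block is a strict sub-walk, with the same two endpoints in $\gamma$ and $\gamma'$.

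Given $\gamma$, the labelled division determines $J$: inside a shared block, one follows the last exit from each successive node.

Let $s_i$ and $s_i'$ be the block lengths in the two walks, and put
$$R=\frac{\prod_ib(s_i)}{b(|\gamma|)},\qquad R'=\frac{\prod_ib(s_i')}{b(|\gamma'|)}.$$
The definition of $w$ gives
$$w(|\gamma'|)=R'\prod_iw(s_i').\tag{8}$$

Fix $\gamma$ and $J$, and sum over the blocks of $\gamma'$ independently. A free block contributes at most $a$. Once the mass of its run is divided out, a shared block whose run has $m$ edges contributes at most
$$w(m)(1+a)^{m+1}\le e^{(2a-\beta)m}\le1,$$
by (6). Hence, if there are $g$ free blocks,
$$\sum_{\gamma'}\frac{p(\gamma')}{p(J)}\prod_iw(s_i')\le a^g.\tag{9}$$

Consider first the terms of (7) with a single shared block. Here $R'=1$, and $J$ is determined by $\gamma$. By (9), they total at most $\sum_\gamma p(\gamma)w(|\gamma|)\xi_\gamma$ with $\xi_\gamma=1$. If $\Gamma$ consists of paths, then $\gamma'=\gamma$, and we may take $\xi_\gamma=e^{-\beta|\gamma|}$.

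The remaining terms have at least two blocks. They are symmetric in $\gamma$ and $\gamma'$, so their sum is at most twice the sum over those with $R'\le R$. In these terms, use (8), replace $R'$ by $R$, and apply (9). The resulting bound is
$$2\sum_\gamma p(\gamma)w(|\gamma|)\big(S(|\gamma|)-a\big),$$
because the division with one free block and nothing else does not occur. Lemma 3 now gives
$$\mathbb EM^2\le z^2+\sum_\gamma p(\gamma)w(|\gamma|)\big(\xi_\gamma+1-e^{-\beta|\gamma|}-2a\big).$$
This is always at most $z^2+2z$. For paths with $z<a$, it is at most $z^2+z(1-2a)\le z$. Both claims follow from (7).

**General hazards.** Let $h_e=H_e([0,t])$. Replace each edge with $h_e>0$ by $N$ parallel edges, each open with probability $h_e/N$. Sample their delays independently from $H_e/h_e$ on $[0,t]$. Given the delays, this is a finite model for large $N$.

The sampled weights of $\Gamma$ and of the $\mathcal A_{uv}$ are finite sums of averages of bounded functions over tuples of delays. A fraction $O(1/N)$ of the tuples repeat a sample, and a fraction $O(1/N)$ of the pairs of tuples share one. The bias and variance are therefore $O(1/N)$, and the sampled weights converge in probability to the true weights. The strict inequalities in the assumptions thus hold with probability tending to one.

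Unconditionally, the open copies of $e$ have a binomial number of independent delays. Their law converges in total variation to the Poisson process of intensity $H_e$ on $[0,t]$. Averaging the finite-model bound and letting $N\to\infty$ completes the proof. $\square$

### Bounds before the first outbreak: proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* It suffices to treat finite $T$. Take $\beta=10\sqrt\epsilon$, so that $a=100\epsilon/81>\epsilon$. Let $\mathcal A_{uv}$ be the set of paths from $u$ to $v$ of duration at most $T$, with $\mathcal A_{uu}$ empty. This family is closed under taking sub-paths. Let $z_{uv}(\theta)$ be the weight of $\mathcal A_{uv}$ for the hazards $\theta H$. It is a polynomial in $\theta$ that vanishes at zero.

Suppose that $\max_{u,v}z_{uv}(1)>\epsilon$. By continuity, there is $\theta\le1$ for which $\max_{u,v}z_{uv}(\theta)$ lies in $(\epsilon,a)$. Lemma 1, applied to a maximizing pair, gives
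$$F_{uv}(T)\ge F^\theta_{uv}(T)\ge z_{uv}(\theta)>\epsilon,$$
a contradiction.

Hence all $z_{uv}(1)$ are at most $\epsilon<a$. Apply Lemma 1 with the original hazards, taking for $\Gamma$ the paths from $x$ to $y$ of duration at most $t$. Since $w(\ell)\ge\lambda^\ell$, we obtain $F_{xy}(t)\ge\|\Gamma\|\ge Z^\lambda_{xy}(t)$. The upper bound is (1). $\square$

*Proof of Corollary 1.* By (1), $\Theta_\epsilon(1)\le T_\epsilon$. For $t<T_\epsilon$, Theorem 1 gives $Z^\lambda_{uv}(t)\le\epsilon$ for all pairs, so $T_\epsilon\le\Theta_\epsilon(\lambda)$. Summing (2) over $y$ gives the influence bounds. $\square$

### Bounds at all times: proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Up to a set of mass zero, all steps have positive duration. Strict sub-chains of a chain of duration at most $s$ therefore last less than $s$. So the restriction of $Y$ to $[0,s]$ depends only on $\min(d,s)$. Also, each $Y_{uv}$ is right-continuous and vanishes at zero.

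Start from $d\equiv\infty$. Among the pairs not yet assigned, let $s$ be the least value of the right side of (3). If $s$ is finite, assign it to all pairs attaining it, and repeat. An assignment leaves $Y$ unchanged on $[0,s]$, so the successive values increase and earlier equations remain valid. After at most $n^2$ rounds, (3) holds.

Suppose that two solutions differ. Let $s$ be the least value taken by either one on a pair where they differ. They have the same truncation at $s$, hence the same $Y$ on $[0,s]$. By (3) they agree on that pair, a contradiction.

Finally, a chain of two jumps is irreducible and has mass one. This gives the triangle inequality. $\square$

*Proof of Theorem 2.* **Upper bound on $F$.** If $t\ge d(x,y)$, then $\Phi_{xy}(t)=1$. Let $t<d(x,y)$, and suppose that $y$ is infected by time $t$. Consider the chains from $x$ to $y$ of duration at most $t$ whose transmissions are Poisson points. Choose one minimizing the number of jumps plus twice the number of transmissions.

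This chain is not a single jump. Any sub-chain that is neither fast nor a single jump could be replaced by a jump, contradicting minimality. So the chain is irreducible. The expected number of such chains is $Y_{xy}(t)$, and hence $F_{xy}(t)\le\Phi_{xy}(t)$.

**An auxiliary distance.** Take $\beta=1$, so that $a=1/81$, and put
$$C_0=200^2e^9,\qquad c=10^{-4}w(2).$$
Repeat the construction of Proposition 1 with two changes. Multiply the mass of a chain with $k$ transmissions and $j$ jumps by $C_0^k100^{-j}w(k+j)$, and replace the threshold one by $c$. The same proof gives $d^*$ and $Y^*$. A chain of two jumps has weight $c$, so $d^*$ satisfies the triangle inequality.

We claim that
$$Y_{xy}(t)\le Y^*_{xy}(t)<c\qquad\text{for }t<d^*(x,y).\tag{10}$$
Assume first that $d^*\le d$ on all pairs with $d<t$. Take a $d$-irreducible chain from $x$ to $y$ of duration at most $t$. Replace its jumps by $d^*$-jumps. Then repeatedly replace by a $d^*$-jump any sub-chain that is neither a single jump nor $d^*$-fast. The duration never increases, so the process ends with a fast $d^*$-irreducible chain.

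By the triangle inequality, this chain has no two consecutive jumps. Thus it has $k\ge1$ transmissions and $j\le2k$ jumps. Each jump replaced either a single $d$-jump or a fast $d$-irreducible chain with the same endpoints. By (3), these possibilities have total mass at most two. Since
$$C_0^k100^{-j}w(k+j)\ge200^{2k}100^{-j}\ge2^j,$$
summing over the resulting chains proves (10) under our assumption.

If $d(x,y)<d^*(x,y)$ for some pair, choose one with $d(x,y)$ least. The assumption then holds at $t=d(x,y)$, and (10) contradicts $Y_{xy}(t)\ge1$. Hence $d^*\le d$ everywhere, and (10) holds in general.

**Realizing the jumps.** Consider Poisson processes with hazards $C_0H$. Let $E_{uv}(t)$ be the event that $u$ reaches $v$ within time $t$, using their points and any $d^*$-jumps of duration less than $t$.

To bound its probability, add each such jump to the network as an edge whose hazard is a mass $1/100$ at its duration. Let $\Gamma$ be the $d^*$-irreducible chains from $u$ to $v$ of duration at most $t$. Their strict sub-chains are single jumps or fast irreducible chains. Between any two nodes, these have weight at most $1/100+c<a$. Lemma 1 gives
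$$\mathbb P(E_{uv}(t))\ge\frac{Y^*_{uv}(t)}{2+Y^*_{uv}(t)}.\tag{11}$$
In particular, this probability is at least $c/3$ when $t=d^*(u,v)<\infty$.

Take $m=\lceil(12/c)\ln n\rceil$ independent copies of the processes. With probability at least $1-n^2e^{-mc/3}\ge3/4$, each event $E_{uv}(d^*(u,v))$ with $d^*(u,v)<\infty$ occurs in some copy. In that case, induction on $d^*(u,v)$ shows that the superposition of the copies connects each such pair within time $d^*(u,v)$, using transmissions alone.

Put $K=2mC_0=O(\ln n)$. If $t\ge d^*(x,y)$, we have shown that $F^K_{xy}(t)\ge3/4$. If $t<d^*(x,y)$, use $m$ further copies to realize $E_{xy}(t)$. By (10) and (11),
$$F^K_{xy}(t)\ge\tfrac34\Big(1-e^{-mY^*_{xy}(t)/3}\Big)\ge\tfrac34Y^*_{xy}(t)\ge\tfrac34\Phi_{xy}(t),$$
where we used $m\ge6$ and $Y^*_{xy}(t)<1/2$. This proves (4). $\square$

### Particular contagion models: proofs of Proposition 2, Corollary 2, Theorem 3 and Corollary 3

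*Proof of Proposition 2.* Consider the walks from $u$ to $v$ of length at most $N$ and duration at most $t$. Let $V^N_{uv}$ be their mass, each walk being multiplied by $\mu^{\text{length}}e^{-s\cdot\text{duration}}$. Put $g_N=\max_uV^N_{uu}$, so that $g_0=1$.

Suppose that $g_N\le1+\sqrt\epsilon$. By loop erasure, a walk between distinct nodes is a path of some length $L$ with $L+1\le2L$ closed walks inserted. Since $\mu g_N^2\le\lambda$, Theorem 1 gives
$$V^N_{uv}\le Z^\lambda_{uv}(t)\le F_{uv}(t)\le\epsilon\qquad(u\ne v).$$
Splitting off the first step of a nonempty closed walk yields $g_{N+1}\le1+\epsilon^{-1/2}\epsilon$. So the bounds hold for all $N$. Let $N\to\infty$, and note that $e^{-st}U^\mu(t)\le\lim_NV^N$ entrywise. $\square$

*Proof of Corollary 2.* We have $F^\lambda(t)=F(\lambda t)$ and $Z^\lambda(t)=Z(\lambda t)$. The first and third statements thus follow from Corollary 1 and Theorem 2. For the second, $\mathcal L(s)=B/s$, so Proposition 2 applies with $s=\sqrt\epsilon\Delta$. It gives
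$$(1+\sqrt\epsilon)\,\sigma_x(t)\ge e^{-\sqrt\epsilon\Delta t}(e^{\mu tB}\mathbf 1)_x.$$
Conclude with $e^{tB}\mathbf 1\le e^{(1-\mu)\Delta t}e^{\mu tB}\mathbf 1$ and $1-\mu\le32\sqrt\epsilon$. The upper bound follows from (1). $\square$

*Proof of Theorem 3.* Choose $\kappa_1>\kappa$ and $\beta\in(0,1]$ with $e^{3\beta}\kappa_1\le\kappa'$. Put $\nu=1-1/\kappa_1$ and
$$q(r)=(1+\beta)^2+(2\beta+3\beta^2)r+\beta^2r^2.$$
For a small constant $c\in(0,1)$ and large $n$, define $r_1$ by $q(r_1)e^{r_1/\kappa_1}=cn$. Then $r_1\to\infty$, and $T=e^{3\beta}r_1$ is at most $\kappa'\ln n$.

Reduce the hazards to $\exp(-\nu e^{-3\beta}t)B_{uv}\,dt$. In this network, let $z_{uv}$ be the weight of the nonempty walks from $u$ to $v$ of duration at most $T$. The substitution $r=e^{-3\beta}t$ gives the matrix identity
$$z=\int_0^{r_1}e^{-\nu r}\sum_{k\ge0}(1+\beta+\beta k)^2\frac{r^k}{k!}B^{k+1}\,dr=\int_0^{r_1}e^{-\nu r}q(rB)\,Be^{rB}\,dr.$$
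Each row of $z$ therefore sums to $\int_0^{r_1}q(r)e^{r/\kappa_1}dr=(1+o(1))\kappa_1cn$.

We next bound the entries. Let $C_1\ge1$ be the constant in (5). The matrix $e^{rB}$ is positive definite, so its largest entry is on the diagonal. By the spectral theorem, $(e^{rB})_{uu}$ is log-convex in $r$, and $e^{-r}(e^{rB})_{uu}$ is nonincreasing. Hence
$$\max_{u,v}(e^{rB})_{uv}\le\begin{cases}C_1e^{(1-1/\kappa)r}&\text{if }r\le\kappa\ln n,\\ C_1e^r/n&\text{if }r\ge\kappa\ln n.\end{cases}$$
Left multiplication by a stochastic matrix does not increase the largest entry, and both $B$ and $q(rB)/q(r)$ are stochastic. Also $(Be^{rB})_{uv}\le\pi_ne^r$, where $\pi_n=\max_{u,v}B_{uv}$. Therefore
$$z_{uv}\le\int_0^\infty q(r)\min\Big(\pi_ne^r,\;C_1e^{-(1/\kappa-1/\kappa_1)r}\Big)dr+C_1\kappa_1c.$$
The integral tends to zero by dominated convergence. With $c=a/(2C_1\kappa_1)$, all entries of $z$, including the diagonal ones, are below $a$ for large $n$. Lemma 1 gives $F_{xy}(T)\ge z_{xy}/3$ for $y\neq x$. Summing over $y$ yields $\sigma_x(T)\ge(1+o(1))\kappa_1cn/3$. $\square$

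*Proof of Corollary 3.* Here $|\cdot|$ is the Euclidean distance on the torus. The normalizing constant is $Q=\sum_{x\ne0}|x|^{-D}=A\ln m+O(1)$, where $A$ is the area of the unit sphere in $\mathbb R^D$. In particular, $\max_{u,v}B_{uv}\to0$.

The eigenvalues of $B$ are the Fourier coefficients $\hat B(k)$, indexed by frequencies with $|k|_\infty\le m/2$. For $k\ne0$, put $\varrho=m/|k|_\infty$ and $f(x)=\max(|x|,\varrho)^{-D}$. For every coordinate vector $\mathbf e$,
$$\sum_x|QB_{0x}-f(x)|\le A\ln\varrho+O(1),\qquad\sum_x|f(x+\mathbf e)-f(x)|=O(1/\varrho).$$
Summation by parts along the largest coordinate of $k$ gives $\hat f(k)=O(1)$. Thus
$$1-\hat B(k)\ge\frac{A\ln|k|_\infty-O(1)}Q.$$
For every $\kappa>1$, it follows that
$$\big(e^{\kappa\ln n\,(B-I)}\big)_{uu}\le\frac1n\Big(1+O(1)\sum_{k\ne0}|k|_\infty^{-\kappa D}\Big)=O(1/n).$$
Theorem 3 gives super-criticality at time $(1+\eta)\ln n$. The bound $\sigma_x(t)\le e^t$ gives sub-criticality at time $(1-\eta)\ln n$. $\square$
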